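# Metric Dimensionality Reduction with Near-Optimal Distortion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the metric analogue of PCA proposed by Gottlieb, Kontorovich and Krauthgamer: given $n$ points in a metric space, find a subset of doubling dimension at most $d$ whose total distance from the data is smallest. Their algorithm loses a factor 624 in cost and about 82 in dimension. We give a randomized algorithm, polynomial in the input size and $1/\varepsilon$, that loses only a factor $1+\varepsilon$ in cost and has dimension $9d+O(\log\log(1/\varepsilon))$. For a constant loss in cost, we achieve dimension $3d+1$ in polynomial time, and $7d+4$ in near-linear time independent of the ambient dimension. Under standard complexity assumptions, the term $\log\log(1/\varepsilon)$ is necessary, and no dimension factor below 2 is possible at any cost. The factor 2 is attained when balls may be centered at arbitrary data points.

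## 1 Introduction

Given Euclidean data and a target dimension, PCA returns the subspace of that dimension that fits the data best. A general metric space has no subspaces, and Gottlieb, Kontorovich and Krauthgamer [7] proposed to fit a set of low doubling dimension instead. In their *Low-Dimensional Mapping* (LDM) problem, the input is an $n$-point metric space $(S,\rho)$ and a number $d\ge1$, and the goal is to attain
$$\mathrm{OPT}_d=\min\{\mathrm{cost}(T):\ \emptyset\ne T\subseteq S,\ \mathrm{ddim}(T)\le d\},\qquad \mathrm{cost}(T)=\sum_{v\in S}\rho(v,T).$$
Their main algorithmic result [7, Theorem 5.1 and Lemma 5.4] finds a set of cost at most $624\,\mathrm{OPT}_d$ and dimension at most $(82+o(1))d$, in time $2^{O(\mathrm{ddim}(S))}n+O(n\log^4n)$. We know of no later improvement.

All three parameters matter for learning. The generalization bound of [7] for Lipschitz classifiers is governed by $n^{-1/(d+1)}+\eta$, where $\eta=\mathrm{cost}(T)/n$ is the distortion. A loss in cost multiplies a term that need not decay with the sample size, and a loss in dimension changes the exponent. The runtime bound, meanwhile, is exponential in the very dimension one hopes to reduce.

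**Our contribution.** Our main result removes the constant loss in cost. For every $0<\varepsilon\le1/4$ we find a set $W\subseteq S$ with
$$\mathrm{cost}(W)\le(1+\varepsilon)\,\mathrm{OPT}_d,\qquad \mathrm{ddim}(W)\le 9d+5\log\log(1/\varepsilon)+O(1);$$
see Theorem 5.1. The expected runtime is a fixed polynomial in the input size and $1/\varepsilon$. The main obstacle is that at this precision one must control the solution at scales much smaller than its distance from the data, and at those scales $S$ may have arbitrary dimension. We overcome it by building, for any finite metric, one tree of polynomial size in which *every* low-dimensional subset appears as a locally sparse subtree; see Lemma 5.2.

We begin with two simpler combinatorial algorithms. The first has expected cost $48\,\mathrm{OPT}_d$ and dimension $7d+4$, and runs in time $2^{O(d)}n\log(2\Delta)$, where $\Delta$ is the aspect ratio; see Theorem 3.1. The second has cost $32\,\mathrm{OPT}_d$ and dimension $3d+1$, and the covering numbers of its output grow with exponent $d$ itself; see Theorem 4.1. If dimension is measured with balls centered anywhere in $S$, the same method gives $2d+\log d+O(1)$; see Theorem 4.2.

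We then show, under standard assumptions, that the order $\log\log(1/\varepsilon)$ in Theorem 5.1 and the factor 2 in Theorem 4.2 are optimal; see Theorem 6.1. The lower bound of 2 also holds for the usual doubling dimension, where a gap between 2 and 3 remains. The statistical bounds of [7] are not changed here.

**Related Work.** The closest problem is that of Gottlieb and Krauthgamer [8], who delete few points so that the rest have low dimension. They proved that computing the doubling dimension is NP-hard, and they introduced the use of separated sets as witnesses of high dimension. Section 4 combines such witnesses with a charging argument in the style of Bar-Yehuda and Even [2]. Section 3 combines a net hierarchy [13] with insertion in random order, a device familiar from facility location [18].

For $k$-median, Lin and Vitter [15] obtained cost $1+\varepsilon$ by opening extra centers. LDM differs in that it limits the centers in every ball and at every scale, rather than in total. Recent approximation schemes for clustering [4] handle high-dimensional data when a low-dimensional set of candidate centers is given; in LDM, finding such a set is the task.

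Section 5 uses the tree rounding of Garg, Konjevod and Ravi [6], with a second-moment analysis as in [19]. Constraints conditioned on a tree node appear in work on degree-bounded group Steiner trees [9, 12]. Trees with several copies of each point were used to preserve path and connection costs in [3, 10]. Our bound on the size of the tree uses ratios of ball sizes, as in [1, 5]. The filter of Lemma 2.2 is standard in facility location, see e.g. [17]. Two of our lower bounds start from the parameterized hardness of set cover [11, 14].

## 2 Definitions and notation

Logarithms are to base 2, and a distance evaluation takes unit time.

**Metric spaces.** We write $B(x,R)$ for the closed ball in $S$. The aspect ratio $\Delta$ is the diameter divided by the least interpoint distance. In Sections 3–5 we assume $n\ge2$, scale the least distance to 16, and put $H=\lceil\log\mathrm{diam}(S)\rceil=O(\log(2\Delta))$. A set is *$r$-separated* if its pairwise distances exceed $r$. The balls of radius $r$ around a maximal $r$-separated subset of $Y$ cover $Y$.

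**Doubling dimension.** For $T\subseteq S$, let $\lambda(T)$ be the least integer such that every set $T\cap B(x,R)$ with $x\in T$ can be covered by $\lambda(T)$ balls of radius $R/2$ centered in $T$. Then $\mathrm{ddim}(T)=\log\lambda(T)$. The *relative* quantities $\lambda_S(T)$ and $\mathrm{ddim}_S(T)$ are defined in the same way, except that $x$ and the covering centers range over $S$. Rounding $2^d$ down does not change the problem, so we assume that $\lambda:=2^d$ is an integer with $2\le\lambda\le n$.

Call $B(x,R)$ a *tight ball of $W$* if $x\in W$ and $R=\rho(x,w)$ for some $w\in W\setminus\{x\}$. Then $16\le R\le2^H$. To bound $\lambda(W)$ it suffices to cover tight balls, because shrinking a ball to its farthest point of $W$ only makes covering harder.

**Lemma 2.1.** *Let $Y\subseteq T$ be $r$-separated, and let $j\ge1$ be an integer. If $Y$ lies in a ball of radius $2^{j-1}r$ centered in $T$, in particular if $\mathrm{diam}(Y)\le2^{j-1}r$, then $|Y|\le\lambda(T)^j$.*

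*Proof.* Cover $Y$ by $\lambda(T)^j$ balls of radius $r/2$. Each contains at most one point of $Y$. ∎

**Filtering.** Suppose each $v\in S$ has a *proposal* $p_v\in S$ and a *tolerance* $\tau_v\ge0$. The *filter* scans $S$ by nondecreasing tolerance. It keeps $v$ if $p_v$ is farther than $\tau_v$ from all proposals kept so far, and it outputs the set $W$ of kept proposals.

**Lemma 2.2.** *Every $v$ satisfies $\rho(p_v,W)\le\tau_v$. Distinct kept $v,v'$ satisfy $\rho(p_v,p_{v'})>\max(\tau_v,\tau_{v'})$. If $v$ is kept and $p_v$ lies in a tight ball $B(x,R)$ of $W$, then $\tau_v<R$.*

*Proof.* The first two claims follow from the rule and the scanning order. For the third, every point of $W$ in a tight ball is within distance $R$ of another point of $W$. ∎

## 3 Low-dimensional mapping: near-linear time

In this section we build a net hierarchy in random order, and refuse a point whenever its neighborhood is full.

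**Theorem 3.1.** *A randomized algorithm computes, in time $2^{O(\min\{d,\,\mathrm{ddim}(S)\})}\,n\log(2\Delta)$, a set $W\subseteq S$ with $\mathrm{ddim}(W)\le7d+4$ and $\mathbb E\,\mathrm{cost}(W)\le48\,\mathrm{OPT}_d$.*

**Remark.** Since $2^{O(D)}n\log\Delta\le2^{O(D)}n+n\log^2\Delta$, this is within the time bound of [7] whenever $\log\Delta=O(\log^2n)$. The analysis in [7] also depends on $\log\Delta$, although the stated bound suppresses it.

*Proof.* Let $M=\lambda^7$. Initially $W$ consists of one arbitrary point, of *level* $H$, and all points are *active*. For $i=H-1,\dots,0$, perform the following phase.

1. Scan the active points in uniformly random order. Add $v$ to $W$, with level $i$, if $\rho(v,W)>2^i$ and $B(v,10\cdot2^i)$ contains fewer than $2M$ points of level $i$.
2. Deactivate every active point with $\rho(v,W)>2^i$.

*Dimension.* Let $W_i$ be the set of points of level at least $i$. It is $2^i$-separated. Points of the final set $W$ are never deactivated, so each is within $2^i$ of $W_i$. Given a tight ball $B(x,R)$, choose $i$ with $R/4<2^i\le R/2$. The balls of radius $R/2$ around $W_i\cap B(x,5\cdot2^i)$ cover $W\cap B(x,R)$.

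These centers have diameter at most $10\cdot2^i$. Each of the levels $i,\dots,i+3$ contributes at most $2M$ of them, as one sees by considering the last one added. All higher levels together contribute at most one. Hence $\lambda(W)\le8M+1\le2^{7d+4}$.

*Cost.* Let $T$ be optimal. Fix a phase $i$, condition on the earlier phases, and put $s=2^i$. Call $v$ *near* if $\rho(v,T)\le s/6$ and *far* otherwise, and let $z_i$ be the number of far points in $S$.

Take a maximal $(s/3)$-separated subset of $T$, and assign each active near point to a member within distance $s/2$. This partitions the active near points into *classes* of diameter at most $s$. A ball of radius $10s$ meets at most $M$ classes. Indeed, the corresponding points of $T$ have diameter at most $21s\le2^6\cdot s/3$, so Lemma 2.1 applies.

Fix a class $A$. Let $D_A$ be the number of its points deactivated in this phase, and let $Z_A$ be the set of far points within $10s$ of $A$. We claim that
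$$\mathbb E\,D_A\le|Z_A|/M.\tag{1}$$
Call a point *uncovered* while its distance from the current $W$ exceeds $s$. Let $t^*$ be the first step that scans an uncovered point of $A$, or $\infty$ if there is none. For $t\le t^*$ let $u_t$ be the number of uncovered points of $A$ just before step $t$, and for $t>t^*$ let $u_t=0$. The points counted by $u_t$ have not yet been scanned. So if $n_t$ points remain before step $t$, the conditional probability that $t^*=t$ is $u_t/n_t$. It follows that $\sum_t\mathbb E[u_t/n_t]\le1$.

Suppose $D_A>0$. Then $t^*$ is finite. The point scanned at step $t^*$ was refused, since otherwise it would cover all of $A$. Thus it had $2M$ points of level $i$ within distance $10s$. At most $M$ of them are near, because a class contains at most one point of level $i$. So at least $M$ points of $Z_A$ were scanned before $t^*$, and $u_t\ge D_A$ at each of those steps. In all cases, therefore,
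$$M D_A\le\sum_tu_t\,\mathbf 1\{\text{step }t\text{ scans a point of }Z_A\}.$$
The right side has expectation at most $\sum_t\mathbb E[u_t|Z_A|/n_t]\le|Z_A|$, which proves (1).

Each far point lies in at most $M$ sets $Z_A$. Counting also the far points themselves, phase $i$ deactivates at most $2z_i$ points in expectation. Each of them is within $2^{i+1}$ of $W$. Points that remain active after phase 0 belong to $W$. Hence
$$\mathbb E\,\mathrm{cost}(W)\le\sum_i2^{i+2}z_i\le4\sum_{v\in S}\ \sum_{i:\,2^i<6\rho(v,T)}2^i\le48\,\mathrm{OPT}_d.$$

*Runtime.* After phase $i$, each active $v$ stores the list $W_i\cap B(v,10\cdot2^i)$. A point added in phase $i$ is registered at a member of its previous list within distance $2^{i+1}$. Every level-$i$ point within $10\cdot2^i$ of $v$ is then registered at a point within $12\cdot2^i$ of $v$, which is on the previous list of $v$. So both tests for $v$, and its new list, are obtained by reading its previous list and the points registered there.

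Every list, and every set of points registered at one place, is a $2^i$-separated subset of $W$ of diameter $O(2^i)$. Lemma 2.1, applied to $W$ and to $S$, bounds its size by $2^{O(\min\{d,\mathrm{ddim}(S)\})}$. ∎

## 4 Low-dimensional mapping: small dimension

We now allow polynomial time and reduce the loss in dimension.

**Theorem 4.1.** *For every $0<\theta\le1$, a deterministic polynomial-time algorithm computes $W\subseteq S$ with $\mathrm{cost}(W)\le(32/\theta)\,\mathrm{OPT}_d$ and $\mathrm{ddim}(W)\le3d+\log(1+\theta)$. Moreover, for all $x\in W$ and $0<r\le R$, the set $W\cap B(x,R)$ can be covered by $4(32R/r)^d$ balls of radius $r$ centered in $W$.*

**Theorem 4.2.** *A deterministic polynomial-time algorithm computes $W\subseteq S$ with $\mathrm{ddim}_S(W)\le2d+\log d+O(1)$, such that $\mathrm{cost}(W)\le43\,\mathrm{cost}(T)$ for every nonempty $T\subseteq S$ with $\mathrm{ddim}_S(T)\le d$.*

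**Remark.** The Rademacher estimates of [7, Section 4.1] use the doubling dimension only through covering numbers. So the output of Theorem 4.1 certifies the same exponent of $n$ as an optimal solution does.

### 4.1 Witnesses

Both algorithms maintain tolerances $\tau_v$, initially zero, and let $W$ be the output of the filter with proposals $p_v=v$. Thus $\mathrm{cost}(W)\le\sum_v\tau_v$. For the analysis, fix an optimal solution $T$ of the problem at hand.

A *$(\kappa,\gamma)$-witness* consists of a scale $s\in[1,2^{H+1}]$ and weights $a\in[0,1]^S$ with $\max_va_v=1$, such that

- $\tau_v\le s$ whenever $a_v>0$; and
- the *far* points, those with $\rho(v,T)>s/\gamma$, carry at least a $1/\kappa$ fraction of the total weight.

The other points are called *near*. While it finds a witness, the algorithm increases each $\tau_v$ by $sa_v/15$ and recomputes $W$.

**Lemma 4.3.** *The process makes $O(nH)$ updates, and at all times $\mathrm{cost}(W)\le\frac{16}{15}\kappa\gamma\,\mathrm{cost}(T)$.*

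*Proof.* An update multiplies some tolerance by at least $16/15$ and leaves it at least $1/15$. No tolerance ever exceeds $\frac{16}{15}2^{H+1}$. This bounds the number of updates.

In each update, the total increase is at most $\kappa$ times the increase at far points. Fix $v$, and consider the last update, if any, in which $v$ is far and $a_v>0$. Just after it, $\tau_v\le\frac{16}{15}s<\frac{16}{15}\gamma\rho(v,T)$. This bounds the sum of all increases that $v$ receives while far. Summing over $v$ proves the claim. ∎

### 4.2 Centers in the solution

*Proof of Theorem 4.1.* Let $M=\lambda^3$. The algorithm runs two tests, each of which yields a $(3/\theta,10)$-witness when it succeeds. The cost and runtime then follow from Lemma 4.3.

*First test.* For each tight ball $B(x,R)$, compute a maximal $(R/2)$-separated subset $Y$ of $W\cap B(x,R)$. If $|Y|\ge(1+\theta)M$, take $s=R$, $a_x=1$, and $a_v=1/(|Y|-M)$ for $v\in Y\setminus\{x\}$. All other weights are zero.

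The condition on tolerances holds by Lemma 2.2. The total weight is at most $2+1/\theta\le3/\theta$, so it suffices to show that the far points have weight at least 1. This is clear if $x$ is far. Otherwise, move $x$ and each near point of $Y$ to a closest point of $T$. The images of the near points of $Y$ are distinct and $(0.3R)$-separated, and lie within $1.2R$ of the image of $x$. By Lemma 2.1 there are at most $M$ of them. Hence at least $|Y|-M$ points of $Y$ are far, as required.

*Second test.* For each $x\in W$ and all powers of two $1\le r\le R\le2^H$, compute a maximal $r$-separated subset $Y(x,R,r)$ of $\{v\in W\cap B(x,R):\tau_v\le2r\}$. If its size is at least $2(8R/r)^d$, take $s=2r$ and let $a$ be its indicator. Moving its near points to $T$ gives a $(0.6r)$-separated set of diameter at most $2.4R$. By Lemma 2.1 there are at most $(8R/r)^d$ near points, so at least half the weight is far.

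*Termination.* When no test succeeds, the first test shows that $\lambda(W)<(1+\theta)\lambda^3$. For the covering numbers, let $x,R,r$ be as in the second test, and assume that $W\cap B(x,R)\ne\{x\}$. Every point $v$ of this set has $\tau_v<R$. If $\tau_v\le2r$, then $v$ is within $r$ of $Y(x,R,r)$. Otherwise $r'<\tau_v\le2r'$ for a power of two $r'\in[2r,R]$. Then $v$ is farther than $r'$ from the rest of $W$, and so $v\in Y(x,R,r')$ by maximality. The number of balls of radius $r$ needed is thus at most
$$\sum_{k\ge0}2\Big(\frac{8R}{2^kr}\Big)^d\le4(8R/r)^d.$$
For general radii, truncate them to $[1,2^H]$, and round $R$ up and $r$ down to powers of two. This increases $R/r$ by a factor of at most 4. ∎

### 4.3 Centers in the data

*Proof of Theorem 4.2.* For each $x\in S$ and each $R=\rho(x,w)>0$ with $w\in W$, let $Y=W\cap B(x,R)$ and solve the linear program
$$\max\sum_{v\in Y}b_v\quad\text{s.t.}\quad b\ge0,\qquad\sum_{v\in Y\cap B(c,0.4R)}b_v\le1\quad\forall c\in S.$$
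Suppose its value is at least $2\lambda^2$. We claim that $s=2R$ and $a=b/\max_vb_v$ form a $(2,20)$-witness. Since $|Y|\ge2$, Lemma 2.2 gives $\tau_v<2R$ on $Y$. Near points of $Y$ are within $0.1R$ of $T\cap B(x,1.1R)$, which is covered by $\lambda^2$ balls of radius $0.275R$. So the near points are covered by $\lambda^2$ balls of radius $0.4R$, and have $b$-weight at most $\lambda^2$. This proves the claim. By Lemma 4.3, the cost factor is at most $\frac{16}{15}\cdot40<43$.

At termination, LP duality shows that every set $W\cap B(x,R)$ with $x\in S$ has a fractional cover of weight at most $2\lambda^2$ by balls of radius $0.4R$. Composing such covers four times gives a fractional cover of weight at most $16\lambda^8$ by balls of radius $0.4^4R<R/20$. Hence a maximal $(R/10)$-separated subset $Y'$ of $W\cap B(x,R)$ has at most $16\lambda^8$ points.

The integrality gap of set cover on $m$ elements is at most $1+\ln m$ [16]. So $Y'$ can be covered by $2\lambda^2(1+\ln(16\lambda^8))=O(d\lambda^2)$ balls of radius $0.4R$. The concentric balls of radius $R/2$ cover $W\cap B(x,R)$. ∎

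## 5 Low-dimensional mapping: near-optimal distortion

In this section we prove our main result.

**Theorem 5.1.** *For every $0<\varepsilon\le1/4$, a randomized algorithm computes a set $W\subseteq S$ with*
$$\mathrm{cost}(W)\le(1+\varepsilon)\,\mathrm{OPT}_d\qquad\text{and}\qquad\mathrm{ddim}(W)\le9d+5\log\log(1/\varepsilon)+O(1).$$
*Both bounds always hold. The expected runtime is polynomial in the input size and $1/\varepsilon$, with an exponent independent of $d$, $\varepsilon$ and $\mathrm{ddim}(S)$.*

**Remark.** If the input distances are integers at most $D$, then $\varepsilon=1/(4nD)$ gives cost at most $\mathrm{OPT}_d$, with dimension $9d+O(\log\log(4nD))$.

The proof has four steps. Section 5.1 builds a tree that represents all low-dimensional subsets. Section 5.2 writes a linear program on this tree. Section 5.3 rounds the program within a window of $O(\log(1/\varepsilon))$ consecutive levels, and Section 5.4 combines the windows. Throughout, $M=\lambda^9$.

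### 5.1 A tree of overlapping cells

A hierarchical partition of a high-dimensional space may break a small piece of the optimal solution into many parts. We avoid this by letting the cells overlap.

**Lemma 5.2.** *In polynomial time one can build a rooted tree, with its root at level $H$ and all leaves at level $0$, and a nonempty cell $C(u)\subseteq S$ for each node $u$, with the following properties.*

1. *Size: each level has at most $n^4$ nodes.*
2. *Cells: each cell is contained in the cell of its parent, and a cell at level $i$ has diameter at most $12\cdot2^i$. In particular, the cells of leaves are singletons.*
3. *Sparse subtrees: let $\mathcal N_i(x)$ be the set of level-$i$ nodes whose cell meets $B(x,108\cdot2^i)$. For every nonempty $T\subseteq S$ with $\mathrm{ddim}(T)\le d$ there is a set $U$ of nodes, closed under taking parents, that contains a leaf with cell $\{t\}$ for each $t\in T$ and satisfies $|U\cap\mathcal N_i(x)|\le M$ for all $i$ and all $x\in S$.*

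*Proof.* Put $w_i(v)=|B(v,2^i)|$. For $0\le i\le H$, scan $S$ by nonincreasing $w_i$ and greedily select a $2^{i+1}$-separated set $Q_i$. Every $v$ then has some $q\in Q_i$ with $\rho(v,q)\le2^{i+1}$ and $w_i(q)\ge w_i(v)$. For $q\in Q_i$ define the *cluster*
$$K_i(q)=\{v\in B(q,6\cdot2^i):\ w_i(v)\le w_i(q)\}.$$
We need two facts about clusters.

(a) *Every nonempty set $A$ of diameter at most $4\cdot2^i$ lies in a level-$i$ cluster.* Take $v\in A$ maximizing $w_i$, and take $q$ for this $v$ as above. Then $A\subseteq K_i(q)$.

(b) *A point $v$ lies in at most $w_{i+3}(v)/w_i(v)$ level-$i$ clusters.* The balls $B(q,2^i)$ with $v\in K_i(q)$ are disjoint. Each has at least $w_i(v)$ points, and all lie in $B(v,7\cdot2^i)$.

The nodes of level $i$ are the sequences $u=(q_H,\dots,q_i)\in Q_H\times\dots\times Q_i$ for which
$$C(u):=K_H(q_H)\cap\dots\cap K_i(q_i)$$
is nonempty. The parent of a node is obtained by deleting its last entry. There is one root, since $|Q_H|=1$. By (a), the clusters of each level cover $S$, so every node of positive level has a child. Property 2 is immediate, as the least distance is 16.

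By (b), the number of level-$i$ cells containing a given point $v$ is at most
$$\prod_{j=i}^H\frac{w_{j+3}(v)}{w_j(v)}=\frac{w_{H+1}(v)\,w_{H+2}(v)\,w_{H+3}(v)}{w_i(v)\,w_{i+1}(v)\,w_{i+2}(v)}\le n^3.$$
Summing over $v$ gives Property 1. The tree can therefore be generated from the root downward in polynomial time.

For Property 3, let $T_0=T$, and let $T_i$ be a maximal $2^i$-separated subset of $T_{i-1}$ for $1\le i\le H$. Map each point of $T_{i-1}$ to a closest point of $T_i$. For $t\in T_i$, let $A_i(t)$ be the set of points of $T$ that reach $t$ under the first $i$ maps. Then $t\in A_i(t)\subseteq B(t,2^{i+1})$. By (a) we may fix, for each pair $(i,t)$, a level-$i$ cluster containing $A_i(t)$.

The clusters fixed for $t\in T_i$ and for its successive images in $T_{i+1},\dots,T_H$ all contain $A_i(t)$. So they define a node $u_i(t)$ whose cell contains $t$. Let $U$ be the set of all these nodes. It is closed under taking parents, and it contains the required leaves.

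If $u_i(t)\in\mathcal N_i(x)$, then $t\in B(x,120\cdot2^i)$. Such points $t$ form a $2^i$-separated set of diameter at most $240\cdot2^i\le2^8\cdot2^i$. By Lemma 2.1, there are at most $\lambda^9$ of them. ∎

### 5.2 A linear program

Fix a point $p(u)\in C(u)$ for each node. Let $o$ be the root, and write $u\preceq a$ if $u=a$ or $u$ is a descendant of $a$. The variable $y_u$ indicates that $u$ is used. The variables $f_{v,u}$ describe a unit flow from the root to the leaves that serve $v$.
$$
\begin{aligned}
\min\quad&\sum_{v\in S}c_v,\qquad\text{where }c_v:=\sum_{u\text{ leaf}}f_{v,u}\,\rho(v,p(u))\\
\text{s.t.}\quad&y_o=f_{v,o}=1&&\forall v\\
&0\le f_{v,u}\le y_u\le y_{\mathrm{parent}(u)}&&\forall v,\ \forall u\ne o\\
&f_{v,a}=\sum_{u\text{ child of }a}f_{v,u}&&\forall v,\ \forall\text{ internal }a\\
&\sum_{u\in\mathcal N_i(x),\ u\preceq a}y_u\le My_a&&\forall x\in S,\ \forall i,\ \forall a.\qquad(2)
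\end{aligned}
$$

**Lemma 5.3.** *The program has polynomial size, and its value is at most $\mathrm{OPT}_d$.*

*Proof.* The size bound is Property 1 of Lemma 5.2. Take $U$ from Property 3 for an optimal $T$, and let $y$ be its indicator. Route the flow of $v$ to a leaf of $U$ whose point is a closest point of $T$ to $v$. Constraint (2) holds by Property 3 when $a\in U$. When $a\notin U$, both of its sides vanish. ∎

Fix an optimal solution of the program, and discard the nodes with $y_u=0$.

### 5.3 Rounding in a window

Set $h=\lceil\log(288/\varepsilon)\rceil$ and $g=h+2$. For $0\le j\le H$, *window $j$* consists of the levels $j,\dots,j'$, where $j'=\min(j+h,H)$. A *trial* in this window proceeds as follows.

1. Select each node $u$ of level $j'$ independently with probability $y_u$.
2. Continue down to level $j$, selecting each child $u$ of a selected node $a$ independently with probability $y_u/y_a$.
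3. Call a selected node $u$ of level $j$ *good* if, for every level $i$ of the window, at most $2g^2M$ nodes of $\mathcal N_i(p(u))$ are selected. Output $P=\{p(u):u\text{ good}\}$.

**Lemma 5.4.** *A trial in window $j$ has the following properties.*

*(a) If $x\in S$ and $0<R\le2^{j'}$, then every $(R/2)$-separated subset of $P\cap B(x,R)$ has at most $2g^2M$ points.*

*(b) Let $v\in S$, let $Y$ be a set of level-$j$ nodes, and put $\phi=\sum_{u\in Y}f_{v,u}$. Then $Y$ contains a good node with probability at least $\phi/(4g)$.*

*Proof.* (a) Choose a good node for each point of the separated set, and let $u$ be one of these nodes. Let $i\ge j$ be least with $R\le48\cdot2^i$; then $i\le j'$. The level-$i$ ancestors of the chosen nodes are distinct. This is trivial if $i=j$, and otherwise it holds because their cells have diameter at most $12\cdot2^i<R/2$. These ancestors are selected. Their cells contain points within $2R\le96\cdot2^i$ of $p(u)$, so they belong to $\mathcal N_i(p(u))$. As $u$ is good, there are at most $2g^2M$ of them.

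(b) Each node $u$ of the window is selected with probability $y_u$. For $u$ of level $j$, let $\mathcal A(u)$ consist of $u$, its ancestors in the window, and the root. Thus $|\mathcal A(u)|\le g$.

Let $u'$ be any node of the window. Given that $u$ is selected, $u'$ is selected with probability $y_{u'}/y_a$. Here $a$ is the lowest common ancestor of $u$ and $u'$ if that node lies in the window, and $a=o$ otherwise. Hence
$$\Pr[u'\text{ selected}\mid u\text{ selected}]\le\sum_{a\in\mathcal A(u):\ u'\preceq a}\frac{y_{u'}}{y_a}.\tag{3}$$
By (2) and (3), given that $u$ is selected, the expected number of selected nodes in $\mathcal N_i(p(u))$ is at most $gM$. Markov's inequality and a union bound over at most $g$ levels give $\Pr[u\text{ good}]\ge y_u/2$.

Assume $\phi>0$, and let $Z=\sum_{u\in Y}(f_{v,u}/y_u)\mathbf 1\{u\text{ good}\}$. Then $\mathbb EZ\ge\phi/2$. Good nodes are selected, so (3) gives
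$$\mathbb EZ^2\le\sum_{u\in Y}f_{v,u}\sum_{a\in\mathcal A(u)}\frac1{y_a}\sum_{u'\in Y:\ u'\preceq a}f_{v,u'}\le\sum_{u\in Y}f_{v,u}\sum_{a\in\mathcal A(u)}\frac{f_{v,a}}{y_a}\le g\phi.$$
By the Cauchy–Schwarz inequality, $\Pr[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge\phi/(4g)$. ∎

### 5.4 Combining the windows

For each $j$, run $4g^2$ independent trials in window $j$, and let $P_j$ be the union of their outputs.

For $v\in S$, let $j(v)$ be the largest integer $j\ge0$ with $2^j\le\varepsilon c_v$, or $0$ if there is none. Then $j(v)\le H$ and $2^{j(v)}>\varepsilon c_v/2$. Cells of level $j(v)$ have diameter at most $12\varepsilon c_v$; when $j(v)=0$, this is because they are singletons.

Put $r_v=\rho(v,P_{j(v)})$, with $r_v=\infty$ if that set is empty. Define proposals and tolerances as follows.

- If $r_v\le16c_v$, let $p_v$ be a point of $P_{j(v)}$ closest to $v$, and let $\tau_v=\varepsilon c_v$. We call $v$ *served*.
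- Otherwise, let $p_v=v$ and $\tau_v=16c_v$.

Let $W$ be the output of the filter.

**Lemma 5.5.** *For every $v\in S$, $\ \mathbb E\,\rho(v,W)\le(1+29\varepsilon)c_v$.*

*Proof.* By Lemma 2.2, $\rho(v,W)\le\min(r_v,16c_v)+\varepsilon c_v$. Let $\phi(t)$ be the flow of $v$ into leaves whose point is within distance $t$ of $v$. Then $\int_0^\infty(1-\phi(t))\,dt=c_v$.

The level-$j(v)$ ancestors of these leaves carry flow at least $\phi(t)$, and each such ancestor $u$ satisfies $\rho(v,p(u))\le t+12\varepsilon c_v$. By Lemma 5.4(b),
$$\Pr[r_v>t+12\varepsilon c_v]\le\Big(1-\frac{\phi(t)}{4g}\Big)^{4g^2}\le e^{-g\phi(t)}\le\varepsilon^{\phi(t)}\le1-\phi(t)+\varepsilon,$$
where the last step uses the convexity of $z\mapsto\varepsilon^z$ on $[0,1]$. Integrating,
$$\mathbb E\min(r_v,16c_v)\le12\varepsilon c_v+\int_0^{16c_v}(1-\phi(t)+\varepsilon)\,dt\le(1+28\varepsilon)c_v.\qquad∎$$

**Lemma 5.6.** *For every outcome of the trials, $\lambda(W)\le10g^5M$.*

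*Proof.* Fix a tight ball $B(x,R)$ of $W$. Write a maximal $(R/2)$-separated subset of $W\cap B(x,R)$ as $\{p_v:v\in V\}$, where $V$ consists of kept points. It suffices to bound $|V|$. By Lemma 2.2, $\tau_v<R$ for all $v\in V$. Call $v\in V$ *small* if
$$\rho(v,p_v)+2c_v\le R/8.$$

*Small points.* Let $i\ge0$ be least with $R\le96\cdot2^i$; then $i\le H$. Cells of level $i$ have diameter at most $R/4$: they are singletons if $i=0$, and otherwise $R>48\cdot2^i$.

Let $v$ be small. By Markov's inequality, at least half of its flow ends at points within $2c_v$ of $v$, hence in $B(p_v,R/8)$. So the level-$i$ nodes whose cells meet $B(p_v,R/8)$ have total $y$-value at least $1/2$. These sets of nodes are disjoint for distinct small points, since a shared cell would put their proposals within distance $R/2$. They all lie in $\mathcal N_i(x)$, because $9R/8\le108\cdot2^i$. Constraint (2) with $a=o$ now shows that there are at most $2M$ small points.

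*The remaining points.* An unserved $v\in V$ has $p_v=v$ and $16c_v<R$, so it is small. Thus every remaining $v$ is served, and satisfies $18c_v>R/8$ and $\varepsilon c_v<R$. The first inequality gives
$$2^{j(v)}>\varepsilon c_v/2>\varepsilon R/288\ge2^{-h}R.$$
The second gives $2^{j(v)}<R$ or $j(v)=0$. So $j(v)$ takes at most $h+1\le g$ values.

Each of these values $j$ satisfies $R\le2^{\min(j+h,H)}$, so Lemma 5.4(a) applies to each of the $4g^2$ trials in window $j$. There are therefore at most $g\cdot4g^2\cdot2g^2M=8g^5M$ remaining points. ∎

*Proof of Theorem 5.1.* Repeat the rounding until $\mathrm{cost}(W)\le(1+30\varepsilon)\sum_vc_v$. By Lemma 5.5 and Markov's inequality, each attempt succeeds with probability at least $\varepsilon/(1+30\varepsilon)$; if $\sum_vc_v=0$, it succeeds with probability 1. By Lemma 5.3, the final cost is at most $(1+30\varepsilon)\,\mathrm{OPT}_d$. By Lemma 5.6, $\mathrm{ddim}(W)\le9d+5\log g+\log10$. Running the algorithm with $\varepsilon/30$ in place of $\varepsilon$ proves the theorem. ∎

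## 6 Limits of the dimension-distortion tradeoff

We state the lower bounds for deterministic algorithms. The same reductions exclude bounded-error randomized algorithms under the randomized versions of the assumptions.

**Theorem 6.1.** *Fix $0<\delta<1$.*

*(a) Unless FPT = W[1], no algorithm polynomial in the input size and $1/\varepsilon$ achieves cost $(1+\varepsilon)\,\mathrm{OPT}_d$ and dimension $\psi(d)+o(\log\log(1/\varepsilon))$. Here $\psi$ is any computable function, and the $o(\cdot)$ has a computable rate.*

*(b) Unless FPT = W[1], no polynomial-time algorithm distinguishes $\mathrm{ddim}(S)\le d$ from $\mathrm{ddim}(S)>(2-\delta)d$. Consequently, none achieves dimension $(2-\delta)d$ for LDM with any finite factor in cost, for either the usual or the relative dimension.*

*(c) Unless P = NP, no polynomial-time algorithm achieves cost $2^n\,\mathrm{OPT}_d$ and dimension $(2-\delta)d$.*

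For (a) and (b) we use a theorem of Lin [14, Theorem 1.4]. Consider set cover instances with $N$ sets and elements in total. Unless FPT = W[1], no algorithm running in time $F(k)N^{O(1)}$, with $F$ computable, distinguishes *yes-instances*, which have a cover of size at most $k$, from *no-instances*, in which every cover is larger than $(\log N)^{1/k}$. We may assume that $k\ge2$. We may also assume that $N$ exceeds any given computable function of $k$, since smaller instances can be solved by exhaustive search.

*Proof of (a).* Create one point for each set and $4N$ points for each element, so $n\le4N^2$. The distance is 2 between two sets, and between a set and each copy of its elements. All other distances are 3. This is a metric. Every $W$ has $\lambda(W)=|W|$, since balls of radius $3/2$ are singletons.

Run the algorithm with $d=\log k$ and $\varepsilon=1/(9N)$. For large $N$, its output satisfies
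$$|W|\le2^{\psi(d)}(\log N)^{o(1)}\le(\log N)^{1/k}\le N.$$
In a no-instance, $W$ therefore contains no cover. In a yes-instance, $\mathrm{OPT}_d\le2n$. If the sets in $W$ missed an element, then at least $3N$ of its copies would be at distance 3 from $W$. This would give $\mathrm{cost}(W)\ge2(n-N)+3N>(1+\varepsilon)2n$. So $W$ contains a cover, and we have distinguished the two cases. ∎

*Proof of (b).* Let $q=(4k)^{\lceil2/\delta\rceil}$, assume $(\log N)^{1/k}\ge q$, and put $\sigma=1/(4N)$. The space $S$ consists of $q$ groups. Each group has one *hub block*, a copy of the set family, and $q$ *leaf blocks*, each a copy of the universe.

The points of a block lie on a line with spacing $\sigma$, so a block has diameter less than $1/4$. Within a group, a set and an element are at distance $1$ if the set contains the element, and $1+\sigma$ otherwise. All other distances between blocks are 2. This is a metric: distances between blocks lie in $[1,2]$, and moving one endpoint within its block changes such a distance by at most $\sigma$.

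Consider a ball of radius $R$ in a yes-instance.

- If $R\ge2$, the unit balls around the copies of a smallest cover in the $q$ hub blocks cover $S$. There are at most $kq$ of them.
- If $1\le R<2$, the ball meets at most $q+1$ blocks, and one ball of radius $R/2$ covers each.
- If $R<1$, the ball lies on a line, and four balls of radius $R/2$ suffice.

Hence $\lambda(S)\le4kq$.

In a no-instance, consider a cover of $S$, which is a ball of radius 2, by unit balls. Each group contains at least $q$ centers. Indeed, either each of its leaf blocks contains a center, or some leaf block is covered entirely from the hub block, in which case the centers there form a set cover. Hence
$$\lambda(S)\ge q^2>q^{(1+\delta/2)(2-\delta)}\ge(4kq)^{2-\delta}.$$
This proves the first claim, with $d=\log(4kq)$.

For the second, note that $\lambda_S(S)=\lambda(S)$. In a yes-instance the optimal cost is zero, so the algorithm must return $S$. In a no-instance its dimension guarantee forbids this. ∎

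*Proof of (c).* Take a 3-CNF formula with $N$ variables and clauses in total, and let $q=(2N)^{\lceil2/\delta\rceil}$. The points are grouped into *sites*. For each variable $i$ and all $a,b\in\{1,\dots,q\}$ there is a one-point hub site $(i,a)$, and a leaf site $(i,a,b)$ with two points labeled true and false. Each clause has a site with one point for each of its literals.

Let $n$ be the number of points, and put $\sigma=2^{-n}/(2n)$. Distances within a site are $\sigma$. The hub $(i,a)$ is at distance 1 from the points of each site $(i,a,b)$. A literal is at distance $2-\sigma$ from those leaf points of its variable whose label falsifies it. All other distances are 2. The triangle inequality is verified as in (b).

Suppose the formula has a satisfying assignment. Let $T$ contain the hubs, the leaf points that agree with the assignment, and one true literal from each clause. Then $\mathrm{cost}(T)\le n\sigma$, and all distances in $T$ are 1 or 2. The unit balls around the hubs and literals cover $T$, and a ball in $T$ of radius less than 2 has at most $q+1$ points. So $\lambda(T)\le Nq$. With $d=\log(Nq)$, the algorithm therefore returns a set of cost less than 1.

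Suppose instead that the formula is unsatisfiable and $\mathrm{cost}(W)<1$. Then $W$ meets every site. Assign each variable a label that occurs in $W$ in at least $q^2/2$ of its leaf sites. Let $x\in W$ be a literal of a clause that this assignment violates. The set $W\cap B(x,2-\sigma)$ meets at least $q^2/2$ sites, while a ball of half that radius stays inside one site. So $\lambda(W)\ge q^2/2>(Nq)^{2-\delta}$, and the algorithm cannot return $W$. Thus the cost of its output decides satisfiability. ∎

**Remark.** Part (b) determines the best polynomial-time approximation factor for the doubling dimension itself, assuming FPT ≠ W[1]. The matching factor 2 is well known: choose a maximal $(R/2)$-separated set in each tight ball of $S$. By Lemma 2.1, the largest of these has size between $\lambda(S)$ and $\lambda(S)^2$.

## 7 Conclusion

We showed that the metric analogue of PCA can be solved with arbitrarily small relative loss in distortion. The price in dimension is a constant factor and an additive $O(\log\log(1/\varepsilon))$, and the order of the additive term is optimal. At constant loss in distortion, we removed the ambient dimension from the runtime, and, by a separate method, brought the dimension factor down to 3 in the usual sense and to the optimal 2 in the relative sense.

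For the usual doubling dimension, the best leading factor remains open: it lies between 2 and 3 at constant cost, and between 2 and 9 at cost $1+\varepsilon$. The linear program of Section 5 is also large, and we do not know whether the guarantee of Theorem 5.1 can be achieved in near-linear time.
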